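\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CE}{\operatorname{CE}}
\newcommand{\PoS}{\operatorname{PoS}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hK}{\widehat K}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\lp}{\mathsf{p}}
\newcommand{\piP}{\pi^{\mathrm P}}

\title{The Price of Stationarity for Exponential Utility:\\
An Optimal Algorithm and Matching Hardness in Discounted MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
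\maketitle

\begin{abstract}
Optimal policies for the exponential utility of a discounted return can depend on time, whereas Bellman fixed-point methods produce stationary policies. We determine what this restriction costs. For rewards in $[0,1]$, risk parameter $\lambda>0$ and discount factor $\gamma$, we construct a contractive Bellman operator whose greedy policy loses at most $\rho/(1-\gamma)+1+3/\lambda$ in certainty equivalent against all history-dependent policies. Here $\rho=0.48327\ldots$ is an explicit constant. A one-timescale Q-learning rule finds such a policy almost surely. As $\gamma\uparrow1$, the constant $\rho$ is optimal in two senses. There are MDPs in which every stationary policy loses that much, and it is NP-hard to lose less even when a nearly optimal stationary policy is promised to exist. We also compute, for every $\lambda$ and $\gamma$, the exact worst-case loss of the policy obtained from the recursion of \citet{porteus}. Its leading constant is $1/2$.
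\end{abstract}

\section{Introduction}

In risk-neutral discounted reinforcement learning (RL), one Bellman equation describes an optimal policy, and that policy is stationary. This fails for exponential utility. At time $t$, the remaining return is evaluated with risk parameter $\lambda\gamma^t$, so the best action in a state depends on when the state is reached \citep{jaquette,chung}. Stationary policies nevertheless remain attractive, because they need no clock and can be read from a single table.

\citet{thoppe} asked whether the best stationary policies for this objective can be learned without a model. They gave Q-learning algorithms for the time-homogeneous recursion of \citet{porteus} and showed that it is a conservative surrogate for the direct objective. They also showed that its greedy policy need not be the best stationary policy. Their quantitative comparison of the two criteria is restricted to absorbing MDPs and depends on the absorption time. This leaves two questions.

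\begin{enumerate}
\item \textit{How much direct utility can the Porteus policy lose in a general MDP?}
\item \textit{What is the best guarantee that any stationary policy can offer, and can it be attained by efficient planning and by model-free learning?}
\end{enumerate}

We answer the first question for all parameters and the second to leading order in the horizon. Our \textbf{main contributions} are as follows.

\begin{itemize}
\item \textbf{Exact loss of the Porteus policy:} We find the best constant in the reverse comparison between the Porteus and direct criteria. The worst-case loss is asymptotically one half of the range $1/(1-\gamma)$ of the return (Theorem~\ref{thm:porteus}).

\item \textbf{An optimal Bellman operator:} We let the risk aversion in the recursion depend on the continuation value. The greedy policy then loses at most a fraction $\rho+o(1)$ of the range, where $\rho=0.48327\ldots$ (Theorem~\ref{thm:upper}). No assumption is made on the transition structure.

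\item \textbf{Model-free learning:} A one-timescale algorithm converges almost surely to the fixed point of this operator (Theorem~\ref{thm:learn}).

\item \textbf{Matching lower bound and hardness:} Stationary policies, including randomized ones, cannot guarantee a smaller constant than $\rho$. The same constant is the NP-hardness threshold for approximating the best \emph{stationary} policy (Theorem~\ref{thm:lower} and Corollary~\ref{cor:threshold}). Thus optimal stationary policies are intractable even when the model is known.
\end{itemize}

\paragraph{Related work.}
\citet{jaquette} showed that some optimal policy is ultimately stationary; see \citet{bps} for a recent proof. \citet{hau} switch to a risk-neutral policy after $k$ steps and bound the loss by $\lambda\gamma^{2k}/(8(1-\gamma)^2)$. For a stationary policy, that is $k=0$, this bound is vacuous once $\lambda/(1-\gamma)\ge8$. For the Porteus criterion, \citet{naskar} give finite-time rates for the algorithms of \citet{thoppe}, and \citet{mt,bmt} study sample complexity. These learning results measure performance in the recursive criterion. We measure it in the direct one.

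Our operator belongs, up to a small extra discount, to the family of recursive utilities of \citet{kp}; see also \citet{bjn} on nonlinear discounting. The new points are the choice of utility and its optimality. Gaps between static and nested criteria have been studied for coherent risk measures by \citet{ips}, and as premia for early resolution of uncertainty by \citet{efs}. Our learning rule uses exponential coordinates, as do those of \citet{borkar} and \citet{thoppe}.

Hardness results are known for mean-variance optimization \citep{mannor} and for stationary policies under partial observation \citep{lusena}. Our reduction starts from the set-splitting theorem of \citet{hastad}. The idea of extracting an ordering from a stationary policy by offering it additional choices comes from the theory of positional strategies in games; see \citet{ohlmann}.

\section{Exponential utility and the Porteus policy}

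Consider a finite MDP with transition kernel $\cP$, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. Other reward ranges reduce to this one by a shift and a rescaling of the risk parameter $\lambda>0$. Write $r_t=r(s_t,a_t)$ and
\[
R=\sum_{t\ge0}\gamma^tr_t,\qquad G=(1-\gamma)R\in[0,1],\qquad K=\frac{\lambda}{1-\gamma},\qquad \CE_k(Z)=-\frac1k\ln\E e^{-kZ}.
\]
The direct value of a policy $\pi$ started at $s$ is $V_\pi(s)=\CE_\lambda(R)$, so that $(1-\gamma)V_\pi(s)=\CE_K(G)$. Let $V^*(s)$ be its supremum over all randomized history-dependent policies. The \emph{price of stationarity} is
\[
\PoS(\lambda,\gamma)=\sup\Big[V^*(s)-\sup_{\pi\text{ stationary}}V_\pi(s)\Big],
\]
where the outer supremum is over all finite MDPs and initial states. Stationary policies may randomize.

Following \citet{thoppe}, let $X_\pi(s,a)=\E^\pi_{s,a}e^{-\lambda R}$, where the first action is $a$, and let $X^*=\inf_\pi X_\pi$. The Porteus operator is
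\[
F(x)(s,a)=e^{-\lambda r(s,a)}\sum_{s'}\cP(s'|s,a)\Big[\min_{a'}x(s',a')\Big]^\gamma .
\]
They show that $F$ is a $\gamma$-contraction for the metric $\|\ln x-\ln x'\|_\infty$. They also show that its fixed point $x^*$ and any policy $\piP(s)\in\arg\min_ax^*(s,a)$ satisfy $X^*\le X_{\piP}\le x^*$ componentwise. Our first result is the sharp reverse inequality. With $\kappa=\gamma K$, define two probability distributions on $t=0,1,\dots$ and their relative entropy:
\[
p_t=(1-\gamma)\gamma^t,\qquad q_t=\frac{e^{-\kappa\gamma^{t+1}}-e^{-\kappa\gamma^t}}{1-e^{-\kappa}},\qquad D=\sum_{t\ge0}p_t\ln\frac{p_t}{q_t}.
\]

\begin{theorem}[\textbf{\textit{Exact loss of the Porteus policy}}]\label{thm:porteus}
In every finite MDP,
\[
x^*\le e^DX^*\qquad\text{and}\qquad V^*-V_{\piP}\le D/\lambda .
\]
For every $\lambda$ and $\gamma$, neither inequality holds in general with a smaller constant. Moreover,
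\[
\ln\frac{\sinh(\kappa/2)}{\kappa/2}-\gamma\lambda\ \le\ D\ \le\ \ln\frac{\sinh(\kappa/2)}{\kappa/2}.
\]
In particular, $(1-\gamma)D/\lambda\to1/2$ as $\gamma\uparrow1$ with $\lambda$ fixed.
\end{theorem}

\subsection{Illustrative example: why the arrival time matters}

Fix $\lambda$ and let $\gamma$ be close to $1$. A state offers two actions. The safe action yields reward $3/4$ forever. The risky action yields reward $0$ forever with probability $e^{-K/2}$, and reward $1$ forever otherwise. At time $0$ their normalized values are about $3/4$ and $1/2$, so the safe action is better. Now suppose that the state is reached when $\gamma^t\approx1/2$, after a run of unit rewards. The overall values become about $7/8$ and $1$, so the risky action is better.

Discounting reduces the damage from a rare event but does not change its probability. A stationary policy must trade damage against probability without knowing how much discounting has occurred.

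\section{A model-free algorithm for stationary policies}

The Porteus operator makes this trade at one fixed rate. We vary the rate with the continuation value.

\subsection{A Bellman operator with value-dependent risk aversion}

The function
\[
Y(\xi)=8\xi^4e^{2/\xi-4},\qquad 0<\xi\le\tfrac12,
\]
satisfies $(\ln Y)'=(4\xi-2)/\xi^2$ and decreases strictly from $\infty$ to $1/2$. Hence there is a unique $\eta\in(0,1/2)$ with $Y(\eta)=\eta e^\eta$. Our constant is
\begin{equation}\label{eq:rho}
\rho=1-e^{-\eta}(1-\eta+\eta^2).
\end{equation}
Numerically, $\eta=0.38889\ldots$ and $\rho=0.48327\ldots$. Put $u_2=e^{-\eta}$, $u_1=4\eta^2u_2$ and $c=(1-\eta)u_2=0.414\ldots$. For $u\in[0,1]$, define
\[
\big(\xi(u),\bar m(u)\big)=
\begin{cases}
\big(\tfrac12,\ \tfrac u2\big), & u\le u_1,\\[2pt]
\big(\tfrac12\sqrt{u_1/u},\ \ uY(\xi(u))\big), & u_1\le u\le u_2,\\[2pt]
\big(1-\tfrac cu,\ 1-\tfrac cu\big), & u\ge u_2.
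\end{cases}
\]
Both functions are continuous, and $\bar m$ increases strictly from $0$ to $1-c$ (see \eqref{eq:ode}). Define $\omega$ and $\psi$ on $[0,1]$ by
\[
\omega(\bar m(u))=\frac{u\,\xi(u)}{\bar m(u)}\quad(0<u\le1),\qquad \omega=1\ \text{ on }\{0\}\cup[1-c,1],\qquad \psi(m)=\int_0^m\omega .
\]
The weight $\omega$ equals $1$ at low and high values and dips to $u_2\approx0.68$ in between.

Let $\hK=K+3$ and $\beta=1-(1-\gamma)^2$. For $v\in[0,\psi(1)]$, and for tables $Q$ with entries in this interval, set
\begin{align*}
\Phi_r(v)&=\beta\,\psi\big((1-\gamma)r+\gamma\psi^{-1}(v)\big),\\
\cT(Q)(s,a)&=\Phi_{r(s,a)}\Big(-\frac1{\hK}\ln\sum_{s'}\cP(s'|s,a)\,e^{-\hK\max_{a'}Q(s',a')}\Big).
\end{align*}
Replacing $(\omega,\beta,\hK)$ by $(1,1,\gamma K)$ would give the Porteus recursion in normalized units.

\begin{proposition}[\textbf{\textit{Structural properties of $\omega$ and $\cT$}}]\label{prop:structure}
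\leavevmode
\begin{enumerate}
\item $\omega$ is continuous and piecewise $C^1$, with $0<\omega\le1$ and $\omega'\le3\omega^2$.
\item $m\,\omega(m)$ is nondecreasing and $(1-m)\,\omega(m)$ is nonincreasing.
\item $\omega(\bar m(u))\ge u$. The function $h=\psi\circ\bar m$ satisfies $0\le h(u)\le u$, $h(1)=1-\rho$ and $uh'(u)=u-\bar m(u)\,\omega(\bar m(u))$.
\item Each $\Phi_r$ is nondecreasing and $\beta$-Lipschitz, and $\cT$ is a $\beta$-contraction in $\|\cdot\|_\infty$.
\end{enumerate}
\end{proposition}

We write $Q^\circ$ for the fixed point of $\cT$ and $v^\circ(s)=\max_aQ^\circ(s,a)$.

\subsection{One-timescale algorithm for estimating $Q^\circ$}

The expectation in $\cT$ sits inside a nonlinear function. We therefore learn the expectation itself, $g^\circ(s,a)=\sum_{s'}\cP(s'|s,a)e^{-\hK v^\circ(s')}$. Start from $g_0\equiv1$. After observing a transition $(s_n,a_n,s_{n+1})$, update only the visited entry:
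\begin{equation}\label{eq:alg}
\begin{aligned}
g_{n+1}(s_n,a_n)&=(1-\alpha_k)\,g_n(s_n,a_n)+\alpha_k\,e^{-\hK\max_{a'}Q_n(s_{n+1},a')},\\
\text{where}\quad Q_n(s,a)&=\Phi_{r(s,a)}\big(-\hK^{-1}\ln g_n(s,a)\big).
\end{aligned}
\end{equation}
Here $k$ is the number of visits to $(s_n,a_n)$ so far. Rewards need not be known in advance: $r(s,a)$ can be taken as $0$ until it is first observed.

\section{Performance Guarantee and Matching Lower Bound}

\subsection{Guarantees for the greedy policy}

\begin{theorem}[\textbf{\textit{Loss of the greedy policy}}]\label{thm:upper}
Consider any finite MDP, $\lambda>0$, $\gamma\in(0,1)$ and $\delta\ge0$. Let $\pi$ be a deterministic stationary policy with $Q^\circ(s,\pi(s))\ge v^\circ(s)-\delta$ for all $s$. Then, at every state,
\[
V^*(s)-V_\pi(s)\ \le\ \frac{\rho}{1-\gamma}+1+\frac3\lambda+\frac{\delta}{(1-\gamma)^3}.
\]
\end{theorem}

\begin{theorem}[\textbf{\textit{Almost-sure convergence}}]\label{thm:learn}
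Suppose that every state-action pair is almost surely visited infinitely often. Let the deterministic step sizes $\alpha_k\in(0,1]$ satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Then the iterates \eqref{eq:alg} satisfy $Q_n\to Q^\circ$ almost surely. Consequently, almost surely for all large $n$, every policy greedy for $Q_n$ satisfies Theorem~\ref{thm:upper} with $\delta=0$.
\end{theorem}

\subsection{Optimality of the constant}

\begin{theorem}[\textbf{\textit{Lower bound and hardness}}]\label{thm:lower}
For all $\lambda,\epsilon>0$ there is $\gamma_0<1$ such that the following hold for each fixed $\gamma\in(\gamma_0,1)$.
\begin{enumerate}
\item There is a finite MDP with a state $s_0$ such that $(1-\gamma)V^*(s_0)\ge1-\epsilon$, while every stationary policy has $(1-\gamma)V_\pi(s_0)\le1-\rho+\epsilon$.
\item Given an MDP with rational transition probabilities and a state $s_0$, it is NP-hard to distinguish between the following cases.

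\textnormal{YES:} some deterministic stationary policy has $(1-\gamma)V_\pi(s_0)\ge1-\epsilon$.

\textnormal{NO:} every stationary policy has $(1-\gamma)V_\pi(s_0)\le1-\rho+\epsilon$.
\end{enumerate}
Both statements hold with rewards in $\{0,1\}$ and at most four actions per state.
\end{theorem}

\begin{corollary}[\textbf{\textit{The price of stationarity is the approximation threshold}}]\label{cor:threshold}
For every $\lambda>0$,
\[
\lim_{\gamma\uparrow1}\,(1-\gamma)\PoS(\lambda,\gamma)=\rho .
\]
Further, fix $\epsilon\in(0,\rho)$ and then any $\gamma$ sufficiently close to $1$. A stationary policy within $(\rho+\epsilon)/(1-\gamma)$ of the best stationary policy can be found in polynomial time. Finding one within $(\rho-\epsilon)/(1-\gamma)$ is NP-hard.
\end{corollary}

\begin{remark}
A known model can be simulated. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learning algorithm that outputs a stationary policy has a better constant. This covers policy-gradient methods applied to the direct objective.
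\end{remark}

\section{Outline of the Proofs}

\subsection{The Porteus policy}

We look for an affine function of $(\min_ax^*(s_t,a))^\gamma$, with time-dependent coefficients, that yields a submartingale under every policy. This is in the spirit of the method of \citet{burkholder} for sharp martingale inequalities. The required one-step inequality is a weighted AM--GM inequality. The coefficients can be chosen so that equality is possible at both extreme rewards, and the equality cases form a Markov chain with two states per time step.

\subsection{The new operator}

We place $v^\circ$ between two direct values. First, the greedy policy achieves at least $v^\circ$. Here the potential is $\int\min\{\omega,\gamma^t\}$, and Jensen's inequality applies through a comparison of risk aversion as in \citet{pratt}. Second, no policy achieves much more than $v^\circ+\rho$. Here the potential is the shortfall $(h(\gamma^t)-v^\circ(s_t))_+$.

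\subsection{The lower bound}

For large $K$, an event of probability $e^{-K\tau}$ on which $G\le g$ forces $\CE_K(G)\le g+\tau$. We think of $\tau$ as a toll paid by an adversary. We build an MDP whose states are words describing future rewards and tolls. The agent is repeatedly asked to choose between its current word and another one, in a state that does not reveal which is current. A stationary policy can keep the current word if it encodes a splitting of a given set system. If every coloring is far from a splitting, the policy instead orders the words.

This order places all words on one monotone curve. Comparing nearby words gives two differential inequalities along the curve, and integrating them gives $\rho$. The functions $\bar m$ and $h$ describe the extremal case of these inequalities, which is why the two bounds meet.

\section{Conclusions}

For long horizons, the worst-case cost of stationarity, the NP-hardness threshold and the guarantee of a Q-learning rule are all governed by the constant \eqref{eq:rho}. The Porteus policy, with constant $1/2$, is close to this limit but does not reach it. We have not determined $\PoS(\lambda,\gamma)$ at fixed parameters, and our compactness argument gives no explicit $\gamma_0$. Finite-sample bounds for \eqref{eq:alg} also remain to be studied.

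\appendix

\section{Analysis of the Porteus Policy}

Let $\theta=\gamma\lambda$ and $\theta_t=\theta\gamma^t=\kappa p_t$. The ratio $q_t/p_t$ is the average over $[\gamma^{t+1},\gamma^t]$ of the decreasing density $f(u)=\kappa e^{-\kappa u}/(1-e^{-\kappa})$. It is therefore increasing in $t$ and bounded away from $0$ and $\infty$. Define
\[
A_t=\gamma^t\prod_{j\ge0}\Big(\frac{q_{t+j}}{p_{t+j}}\Big)^{p_j},\qquad
B_t=\frac{e^{-\kappa\gamma^t}-e^{-\kappa}}{1-e^{-\kappa}},\qquad
b_t(r)=e^{-\theta_tr}B_{t+1}-B_t .
\]
Then $A_0=e^{-D}$, $B_0=0$, $A_t\to0$ and $B_t\to1$. Direct substitution gives
\begin{gather}
A_t=\Big(\frac{A_{t+1}}{\gamma}\Big)^{\gamma}\Big(\frac{q_t}{1-\gamma}\Big)^{1-\gamma},\label{eq:Arec}\\
b_t(0)=q_t,\qquad b_t(1)=q_t\,e^{-\kappa(1-\gamma^{t+1})}=\frac{1-e^{-\theta_t}}{e^\kappa-1}.\label{eq:bends}
\end{gather}

\begin{lemma}\label{lem:amgm}
For $t\ge0$, $r\in[0,1]$ and $z>0$,
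\[
A_te^{-\theta r}z^\gamma+B_t\le e^{-\theta_tr}(A_{t+1}z+B_{t+1}).
\]
Equality holds when $r=i\in\{0,1\}$ and $z=z_{t,i}:=\dfrac{\gamma e^{\theta_ti}\,b_t(i)}{(1-\gamma)A_{t+1}}$.
\end{lemma}

\begin{proof}
The function $\ln b_t(r)=-\theta_tr+\ln(B_{t+1}-B_te^{\theta_tr})$ is concave on $[0,1]$. By \eqref{eq:bends}, $b_t(r)\ge q_te^{-\kappa(1-\gamma^{t+1})r}$, with equality at the endpoints. Weighted AM--GM and \eqref{eq:Arec} give
\begin{align*}
e^{-\theta_tr}A_{t+1}z+b_t(r)
&\ge\Big(\frac{e^{-\theta_tr}A_{t+1}z}{\gamma}\Big)^\gamma\Big(\frac{b_t(r)}{1-\gamma}\Big)^{1-\gamma}\\
&\ge A_tz^\gamma e^{-\theta\gamma^{t+1}r-\theta(1-\gamma^{t+1})r}=A_tz^\gamma e^{-\theta r}.
\end{align*}
At $r=i$ and $z=z_{t,i}$, the two bracketed terms are equal.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:porteus}}]
\textbf{Step 1: The inequalities.} Let $y(s)=(\min_ax^*(s,a))^\gamma$. For every action $a$,
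\[
y(s)\le e^{-\theta r(s,a)}\Big(\sum_{s'}\cP(s'|s,a)y(s')\Big)^\gamma .
\]
By Lemma~\ref{lem:amgm}, the process
\[
Z_t=\exp\Big(-\sum_{j<t}\theta_jr_j\Big)\big(A_ty(s_t)+B_t\big)
\]
is a bounded submartingale under every policy. It converges to $e^{-\theta R}$, so $e^{-D}y(s)\le\E^\pi_se^{-\theta R}$. Applying this after the first transition from $(s,a)$ gives $e^{-D}x^*(s,a)\le X_\pi(s,a)$ for every $\pi$. Hence $x^*\le e^DX^*$, and
\[
e^{-\lambda V_{\piP}(s)}\le\min_ax^*(s,a)\le e^{D}e^{-\lambda V^*(s)}.
\]

\textbf{Step 2: Sharpness.} Put $y_{t,i}=b_t(i)/((1-\gamma)A_t)$. These numbers are bounded away from $0$ and $\infty$. The equality case of Lemma~\ref{lem:amgm} gives $y_{t,i}=e^{-\theta i}z_{t,i}^\gamma$. We claim that $y_{t+1,1}\le z_{t,1}\le z_{t,0}\le y_{t+1,0}$, or equivalently
\[
b_{t+1}(1)\le\gamma e^{\theta_t}b_t(1)\le\gamma q_t\le q_{t+1}.
\]
By \eqref{eq:bends}, the first inequality follows from $1-e^{-\gamma\theta_t}\le\gamma\theta_t\le\gamma(e^{\theta_t}-1)$, and the second from $\theta_t\le\kappa(1-\gamma^{t+1})$. The third holds because $q_t/p_t$ increases.

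There is thus a Markov chain on the states $(t,i)$, with reward $i$, that moves from $(t,i)$ to level $t+1$ so that the next value of $y$ has mean $z_{t,i}$. In this chain $y$ solves the Porteus equation and $Z_t$ is a martingale. Starting at $(0,0)$, we get $\E e^{-\theta R}=e^{-D}y_{0,0}$.

Replace level $N$ by an absorbing state with reward $0$. This changes $R$ by $O(\gamma^N)$. By contraction, it also changes $\ln y_{0,0}$ by $O(\gamma^N)$. Add a state $o$ with an action $a$ of reward $0$ that leads to $(0,0)$. Then $x^*(o,a)/X^*(o,a)\to e^D$ as $N\to\infty$. Finally, give $o$ a second action whose sure return is slightly larger than $-\lambda^{-1}\ln x^*(o,a)$. The Porteus policy takes this action, and its loss can be made arbitrarily close to $D/\lambda$.

\textbf{Step 3: The size of $D$.} By Jensen's inequality, $\ln(q_t/p_t)$ is at least the average of $\ln f$ over $[\gamma^{t+1},\gamma^t]$. It exceeds this average by at most the oscillation $\theta_t\le\gamma\lambda$ of $\ln f$ there. Now sum with weights $p_t$ and use $-\int_0^1\ln f=\ln\frac{\sinh(\kappa/2)}{\kappa/2}$.
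\end{proof}

\section{Analysis of the Operator $\cT$ and the Algorithm}

\subsection{Proof of Proposition~\ref{prop:structure}}

\begin{proof}
The definitions agree at $u_1$ because $Y(1/2)=1/2$. They agree at $u_2$, where $\xi=\bar m=\eta$, because $Y(\eta)=\eta e^\eta$. Differentiation on each of the three pieces gives
\begin{equation}\label{eq:ode}
u\,\bar m'=\bar m\,(1-\xi)/\xi>0\qquad(0<u\le1).
\end{equation}
On the first piece, $\omega=1$. On the second, $\omega=e^{4-2/\xi}/(8\xi^3)$. This expression increases with $\xi$ on $(0,1/2]$, so $\omega$ decreases from $1$ to $u_2$ as $u$ increases. On the third piece, $\omega=u=c/(1-\bar m)$, so $\omega'=\omega^2/c\le3\omega^2$. This proves statement 1 and the inequality $\omega(\bar m(u))\ge u$.

The product $\bar m\,\omega(\bar m)=u\xi$ equals $u/2$, $\sqrt{u_1u}/2$ and $u-c$ on the three pieces, so it increases. The function $\omega$ increases only on the third piece, where $(1-m)\omega(m)=c$. Since $\omega=1$ on $[1-c,1]$, statement 2 follows.

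By \eqref{eq:ode}, $h'=1-\xi$. This gives the formula for $uh'$ and the bounds $0\le h(u)\le u$. Statement 3 is completed by
\[
1-h(1)=\int_0^1\xi=\frac{u_1}2+(\sqrt{u_1u_2}-u_1)+(1-u_2-c\eta)=1-u_2(1-\eta+\eta^2)=\rho .
\]

For $m\in(0,1)$, let $m^+=(1-\gamma)r+\gamma m$. If $m^+\le m$, statement 2 gives $\gamma m\,\omega(m^+)\le m^+\omega(m^+)\le m\,\omega(m)$. If $m^+\ge m$, the same argument applies with $1-m$ and $1-m^+$ as the factors. By continuity,
\begin{equation}\label{eq:nonexp}
\gamma\,\omega\big((1-\gamma)r+\gamma m\big)\le\omega(m)\qquad(r,m\in[0,1]).
\end{equation}
Hence $0\le\Phi_r'\le\beta$. Maxima and certainty equivalents are nonexpansive in the sup norm, so statement 4 follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

For $u\in(0,1]$ and $v\in[0,\psi(1)]$, let
\[
\Gamma_u(v)=\int_0^{\psi^{-1}(v)}\min\{\omega(n),u\}\,dn .
\]
Note that $\Gamma_1(v)=v$ and $0\le\Gamma_u\le u$.

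\begin{lemma}\label{lem:onestep}
Let $u\in(0,1]$, $r\in[0,1]$ and $v\in[0,\psi(1)]$, and let $Z$ be a random variable with values in $[0,\psi(1)]$. Then
\begin{align}
\Gamma_u(\Phi_r(v))&\le(1-\gamma)ur+\Gamma_{\gamma u}(v),\label{eq:s1}\\
\Gamma_u\big(\CE_{\hK}(Z)\big)&\le\CE_K\big(\Gamma_u(Z)\big),\label{eq:s2}\\
\big(h(u)-\Phi_r(v)\big)_+&\le(1-\gamma)u(1-r)+(1-\beta)u+\big(h(\gamma u)-v\big)_+ .\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
Write $v=\psi(m)$ and $m^+=(1-\gamma)r+\gamma m$. Split the integral defining $\Gamma_u(\psi(m^+))$ at $(1-\gamma)r$ and change variables:
\[
\Gamma_u(\Phi_r(v))\le\Gamma_u(\psi(m^+))\le(1-\gamma)ur+\int_0^m\min\big\{\gamma\,\omega((1-\gamma)r+\gamma n),\,\gamma u\big\}\,dn .
\]
Together with \eqref{eq:nonexp}, this proves \eqref{eq:s1}.

By Jensen's inequality, \eqref{eq:s2} holds if $x\mapsto\exp(-K\Gamma_u(-\hK^{-1}\ln x))$ is concave. Its derivative at $x=e^{-\hK\psi(m)}$ is
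\[
\frac K{\hK}\,\min\Big\{1,\frac u{\omega(m)}\Big\}\exp\big(\hK\psi(m)-K\Gamma_u(\psi(m))\big).
\]
The logarithm of this expression is Lipschitz in $m$. Almost everywhere, its derivative is at least $-(\omega')_+/\omega+(\hK-K)\omega$, which is nonnegative by Proposition~\ref{prop:structure}. Since $x$ decreases with $m$, concavity follows.

For \eqref{eq:s3}, let $t\in[\gamma u,u]$ and set
\[
n(t)=r+\frac{\gamma u}t(m-r),\qquad\Delta(t)=h(t)-\psi(n(t)).
\]
Then $n(\gamma u)=m$, $n(u)=m^+$ and $tn'=r-n$. By Proposition~\ref{prop:structure}, the function
\[
j(n):=(r-n)\,\omega(n)=r(1-n)\,\omega(n)-(1-r)\,n\,\omega(n)
\]
is nonincreasing. Wherever $\Delta(t)>0$ we have $\bar m(t)>n(t)$. Using $t\le\omega(\bar m(t))$, at such points we obtain
\[
t\Delta'(t)=t-\bar m\,\omega(\bar m)-j(n)\le t(1-r)+j(\bar m)-j(n)\le t(1-r).
\]
Therefore $\Delta(u)_+\le\Delta(\gamma u)_++(1-\gamma)u(1-r)$. Finally,
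\[
h(u)-\Phi_r(v)=\beta\Delta(u)+(1-\beta)h(u)\le\Delta(u)_++(1-\beta)u .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
\textbf{Step 1: The value of $\pi$.} Let $v_\pi$ be the unique solution of
\[
v_\pi(s)=\Phi_{r(s,\pi(s))}\big(\CE_{\hK}(v_\pi(s'))\big),\qquad s'\sim\cP(\cdot|s,\pi(s)).
\]
The function $v^\circ$ solves this equation up to an error $\delta$. By contraction, $v_\pi\ge v^\circ-\delta/(1-\gamma)^2$. By \eqref{eq:s1} and \eqref{eq:s2},
\[
\exp\Big(-K\Big[\sum_{j<t}(1-\gamma)\gamma^jr_j+\Gamma_{\gamma^t}(v_\pi(s_t))\Big]\Big)
\]
is a bounded supermartingale under $\pi$. It starts at $e^{-Kv_\pi(s)}$ and converges to $e^{-KG}$. Hence
\begin{equation}\label{eq:low}
(1-\gamma)V_\pi(s)\ge v^\circ(s)-\delta/(1-\gamma)^2 .
\end{equation}

\textbf{Step 2: The value of an arbitrary policy.} For every action $a$, we have $v^\circ(s)\ge\Phi_{r(s,a)}(\CE_{\hK}(v^\circ(s')))$. Also, for every constant $b$,
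\[
e^{\hK(b-\CE_{\hK}(Z))_+}=\max\big\{1,\E e^{\hK(b-Z)}\big\}\le\E e^{\hK(b-Z)_+}.
\]
By these facts and \eqref{eq:s3},
\[
\exp\Big(\hK\Big[\sum_{j<t}\gamma^j\big((1-\gamma)(1-r_j)+1-\beta\big)+\big(h(\gamma^t)-v^\circ(s_t)\big)_+\Big]\Big)
\]
is a bounded submartingale under every policy. Letting $t\to\infty$ gives
\[
1-\rho-v^\circ(s)\le(1-\gamma)+1-\CE_{\hK}(G).
\]
Since $0\le G\le1$, we have $\CE_{\hK}(G)\ge(K/\hK)\CE_K(G)\ge\CE_K(G)-3/K$. Taking the supremum over policies yields
\[
(1-\gamma)V^*(s)\le v^\circ(s)+\rho+(1-\gamma)+3/K .
\]
Subtract \eqref{eq:low} and divide by $1-\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}

\begin{proof}
The iterates stay in $[e^{-\hK\psi(1)},1]$, so $\Delta=\limsup_n\|\ln g_n-\ln g^\circ\|_\infty$ is finite. Let $\tilde g_n$ follow the same recursion with the targets $e^{-\hK v^\circ(s_{n+1})}$. At successive visits to $(s,a)$, these targets are bounded and i.i.d.\ with mean $g^\circ(s,a)$. The Robbins--Monro theorem gives $\tilde g_n\to g^\circ$ almost surely.

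Fix a sample path on which this holds, and let $\Delta'>\Delta$. Since $\Phi_r$ is $\beta$-Lipschitz, the targets of the two recursions eventually differ by a factor of at most $e^{\beta\Delta'}$. Both iterates are weighted averages of their targets, with the same weights. The weight of any initial segment tends to zero because $\sum\alpha_k=\infty$. Hence $\Delta\le\beta\Delta'$, and so $\Delta=0$. It follows that $Q_n\to Q^\circ$. As the table is finite, every action greedy for $Q_n$ is eventually greedy for $Q^\circ$.
\end{proof}

\section{Lower Bound and Hardness}

\subsection{Words}

A \emph{word} is a finite string of letters $\la_d$, $\lb_d$ ($0<d<1$) and $\lp_\tau$ ($\tau>0$). In the MDP constructed later, $\la_d$ and $\lb_d$ are runs of rewards $1$ and $0$ during which the discount weight shrinks by the factor $d$. At $\lp_\tau$, the word continues with probability about $e^{-K\tau}$, and otherwise all future rewards are $1$. At the empty word $\varnothing$, all future rewards are $0$.

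For $u\in[0,1]$, define
\begin{align*}
J_\varnothing(u)&=u, & J_{\la_dw}(u)&=J_w(du),\\
J_{\lp_\tau w}(u)&=(J_w(u)-\tau)_+, & J_{\lb_dw}(u)&=(1-d)u+J_w(du).
\end{align*}
Thus $J_w(u)$ is the maximum, over the places where the word can stop, of the reward lost minus the tolls $\tau$ passed, when the initial weight is $u$. It is nonnegative and nondecreasing in $u$. Call $w$ \emph{$u$-safe} if $J_w(u)=0$. The word $\varnothing$ is $0$-safe, the word $\lp_u$ is $u$-safe, and for $u>0$,
\begin{equation}\label{eq:safe}
w\text{ is $du$-safe}\quad\Longrightarrow\quad\la_dw\text{ and }\lp_{(1-d)u}\lb_dw\text{ are $u$-safe}.
\end{equation}

A pair of functions $L,M$ on a suffix-closed set of words is \emph{admissible} if the following hold whenever the words involved belong to the set:
\begin{enumerate}
\item[(A1)] $0\le L\le M\le1$ and $M(\varnothing)=0$;
\item[(A2)] $(L(w)-L(w'))(M(w)-M(w'))\ge0$;
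\item[(A3)] $M(\la_dw)\le1-d+dM(w)$, \ $M(\lb_dw)\le dM(w)$, \ and \ $L(\lp_\tau w)\le\tau+L(w)$.
\end{enumerate}

\begin{proposition}\label{prop:words}
For every $\epsilon>0$ there is a finite suffix-closed set $\cW$ such that, for every admissible pair on $\cW$, some $1$-safe word $w\in\cW$ has $L(w)<1-\rho+\epsilon$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:words}}

We first construct a comparison function. Let $\phi(y)=y$ for $0\le y\le1/2$. For $y\ge1/2$, define $\phi$ by
\[
\phi(Y(\xi))=1-2\xi+2\xi^2,\qquad0<\xi\le\tfrac12 .
\]
At $y=Y(\xi)>1/2$, differentiation gives
\begin{equation}\label{eq:phi}
y\phi'(y)=\xi^2,\qquad\phi(y)-y\phi'(y)=(1-\xi)^2 .
\end{equation}
For $u\in(0,1]$ and $m\in[0,1]$, set
\[
\Lambda(u,m)=\begin{cases}u\,\phi(m/u),&u<e^{-m},\\ 1-\rho+u(1-m)\ln u,&u\ge e^{-m}.\end{cases}
\]

\begin{lemma}\label{lem:Lambda}
$\Lambda$ is nondecreasing in each variable, and $0\le\Lambda\le1-\rho$.
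\end{lemma}

\begin{proof}
The first expression is nondecreasing in each variable by \eqref{eq:phi}. The second is nondecreasing on its region because $-1\le\ln u\le0$ there. It remains to check that the jump across the curve $u=e^{-m}$ is upward, that is,
\[
H(m):=e^{-m}\big[\phi(me^m)+m(1-m)\big]\le1-\rho\qquad(0\le m\le1).
\]
If $me^m<1/2$, then $e^mH'(m)=e^m+1-3m+m^2>0$. If $me^m=Y(\xi)>1/2$, then \eqref{eq:phi} gives
\[
e^mH'(m)=(1-m)^2-(1-\xi)^2+\frac{\xi^2-m^2}{m}=(\xi-m)\Big(2-\xi-m+\frac{\xi+m}m\Big).
\]
The last factor is positive. The factor $\xi-m$ decreases with $m$ and vanishes at $m=\eta$. Hence $\max H=H(\eta)=e^{-\eta}(1-\eta+\eta^2)=1-\rho$. The bounds on $\Lambda$ follow from monotonicity, $\phi\ge0$ and $\Lambda(1,m)=1-\rho$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:words}}]
We may assume $z:=1-\rho+\epsilon<1$. Consider (A1)--(A3) together with the requirement that $L(w)\ge z$ for all $1$-safe $w$. Each condition involves at most two words and is closed in the compact space $([0,1]^2)^{\{\text{words}\}}$. It therefore suffices to show that the conditions cannot all hold on the set of all words. Suppose that they do.

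\textbf{Step 1: A monotone curve.} By (A1) and (A2), the points $(M(w),L(w))$ and $(1,1)$ form a chain in the componentwise order, and this chain contains $(0,0)$. Take its closure and join the gaps by line segments. This gives nondecreasing functions $m,l:[0,2]\to[0,1]$ with $l\le m$ and $m(\sigma)+l(\sigma)=\sigma$. Both are $1$-Lipschitz. Each word has a position $\sigma_w=M(w)+L(w)$, at which $m=M(w)$ and $l=L(w)$. In particular,
\begin{equation}\label{eq:pos}
M(w)<m(\sigma)\ \text{ or }\ L(w)<l(\sigma)\quad\Longrightarrow\quad\sigma_w<\sigma .
\end{equation}
Define the nondecreasing function
\[
U(\sigma)=\sup\{u\in[0,1]:\text{some $u$-safe word $w$ has }\sigma_w\le\sigma\},
\]
and the open interval $I=\{\sigma:0<l(\sigma)<z\}$.

We have $0<U<1$ on $I$. Indeed, for $0<u<l(\sigma)$, the word $\lp_u$ has $L(\lp_u)\le u<l(\sigma)$, so $U(\sigma)\ge u$. Next suppose $U(\sigma)=1$. Choose $d\in(0,1)$ with $1-d+l(\sigma)<z$, and a $d$-safe word $w$ with $\sigma_w\le\sigma$. Then $M(\lb_dw)\le d\,m(\sigma)<m(\sigma)$, so $L(\lb_dw)\le l(\sigma)$ by \eqref{eq:pos}. The $1$-safe word $\lp_{1-d}\lb_dw$ then has $L<z$, a contradiction.

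\textbf{Step 2: Differential inequalities.} Let $\sigma\in I$ be a point at which $m,l,U$ have finite derivatives and $l'>0$. We claim that $m',U'>0$ at this point, and that
\begin{equation}\label{eq:diff}
\frac1{l'}\ge\frac1{U'}+\frac m{Um'},\qquad Um'\le(1-m)U' .
\end{equation}
For small $\delta>0$, choose a $(U-\delta^2)$-safe word $w$ with $\sigma_w\le\sigma$, and put
\[
d=\frac{U-\delta^2}{U+\delta}=1-\frac\delta U+O(\delta^2).
\]
By \eqref{eq:safe}, the words $\lp_{\delta+\delta^2}\lb_dw$ and $\la_dw$ are $(U+\delta)$-safe.

Fix $\nu_-,\nu_+>0$ with $\nu_-Um'<m$ and $(\nu_-+\nu_+)l'>1$. For small $\delta$, we have $M(\lb_dw)\le d\,m(\sigma)<m(\sigma-\nu_-\delta)$. By \eqref{eq:pos} and (A3),
\[
L(\lp_{\delta+\delta^2}\lb_dw)\le\delta+\delta^2+l(\sigma-\nu_-\delta)<l(\sigma+\nu_+\delta).
\]
Thus $U(\sigma+\nu_+\delta)\ge U+\delta$, and so $\nu_+U'\ge1$. If $Um'\le ml'$, then $\nu_+$ could be taken arbitrarily small, which contradicts the finiteness of $U'$. Hence $Um'>ml'>0$. Letting $\nu_-\uparrow m/(Um')$ and $\nu_+\downarrow1/l'-m/(Um')$ gives $U'>0$ and the first inequality in \eqref{eq:diff}.

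Now fix $\nu>(1-m)/(Um')$. For small $\delta$, we have $M(\la_dw)\le1-d+d\,m(\sigma)<m(\sigma+\nu\delta)$. As before, $\nu U'\ge1$. This gives the second inequality.

By Cauchy--Schwarz, the first inequality implies
\begin{equation}\label{eq:cs}
l'\le(1-\xi)^2U'+\xi^2\,\frac{Um'}m\qquad\text{for every }\xi\in[0,1].
\end{equation}

\textbf{Step 3: Comparison with $\Lambda$.} The function $N(\sigma)=\Lambda(U(\sigma),m(\sigma))$ is nondecreasing on $I$. We claim that $N'\ge l'$ almost everywhere on $\{l>N\}$. Only the points considered in Step 2 need to be checked. The monotone function $Ue^m$ has positive derivative at these points, so at most one of them satisfies $U=e^{-m}$. We discard it.

Suppose $U<e^{-m}$. Then $m>U/2$, since otherwise $N=m\ge l$. Write $m/U=Y(\xi)$. By \eqref{eq:phi}, $N'$ equals the right-hand side of \eqref{eq:cs}, so $N'\ge l'$.

Suppose $U>e^{-m}$. Direct differentiation gives
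\[
N'=(1-m)^2U'+mUm'+(m+\ln U)\big[(1-m)U'-Um'\big].
\]
The last term is nonnegative by \eqref{eq:diff}. The first two terms sum to at least $l'$, by \eqref{eq:cs} with $\xi=m$. This proves the claim.

\textbf{Step 4: Integration.} At the right end of $I$, $l$ tends to $z$, while $N\le1-\rho<z$. So there is $\sigma_2\in I$ with $l(\sigma_2)>N(\sigma_2)$. Let $\sigma_1$ be the infimum of the points $\sigma\in I$, $\sigma\le\sigma_2$, such that $l>N$ on $[\sigma,\sigma_2]$. The function $l$ is continuous and vanishes at the left end of $I$, and $N$ is nonnegative and nondecreasing. Hence $\sigma_1<\sigma_2$ and $l(\sigma_1)\le N(\sigma_1+)$. Since $N$ is monotone and $l$ is absolutely continuous, Step 3 gives
\[
N(\sigma_2)-N(\sigma_1+)\ge\int_{\sigma_1}^{\sigma_2}N'\ge\int_{\sigma_1}^{\sigma_2}l'=l(\sigma_2)-l(\sigma_1).
\]
Therefore $N(\sigma_2)\ge l(\sigma_2)$, a contradiction.
\end{proof}

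\subsection{Proof of Theorem~\ref{thm:lower}}

We use the following theorem of \citet{hastad}. For every $\epsilon'>0$, given a family $\mathcal E$ of four-element sets, it is NP-hard to distinguish the case in which some two-coloring of the elements splits every set from the case in which every two-coloring splits at most a fraction $7/8+\epsilon'$ of the sets. A set is split if it contains both colors. We take $\epsilon'=1/40$. In the second case, every coloring then leaves at least a tenth of the sets monochromatic.

\paragraph{Construction of the MDP.}
Take $\cW$ from Proposition~\ref{prop:words} with $\epsilon/2$ in place of $\epsilon$, enlarged to contain $\varnothing$ and $\lp_1$. Given $\mathcal E$, build the following MDP. Every reward not specified below equals $1$.
\begin{itemize}
\item The state $s_0$ moves to a uniformly chosen $1$-safe word of $\cW$.
\item With probability $1/2$, a word $w$ moves to the state $\mathrm{read}(w)$. Otherwise it moves to $(w,w',e)$, where $w'\in\cW\setminus\{w\}$ and $e\in\mathcal E$ are independent and uniform.
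\item At $(w,w',e)$, the agent chooses $i\in e$ and moves to $(\{w,w'\},i)$. This state records only the unordered pair. There the agent chooses whether to move to $w$ or to $w'$.
\item The states $\mathrm{read}(\la_dw)$ and $\mathrm{read}(\lb_dw)$ begin deterministic paths to $w$. These have $\lceil\ln d/\ln\gamma\rceil$ steps, with rewards $1$ and $0$ respectively.
\item The state $\mathrm{read}(\lp_\tau w)$ moves to $w$ with probability $2^{-\lceil K\tau/\ln2\rceil}\in[e^{-K\tau}/2,\,e^{-K\tau}]$. Otherwise it moves to an absorbing state with reward $1$.
\item The state $\mathrm{read}(\varnothing)$ is absorbing with reward $0$.
\end{itemize}
For fixed $\lambda,\gamma,\epsilon$, the set $\cW$ is fixed and the construction takes polynomial time. Below, $o(1)$ refers to $\gamma\uparrow1$ and is uniform in $\mathcal E$ and in the policy. In this limit, $K\to\infty$ and $\gamma^{\lceil\ln d/\ln\gamma\rceil}\to d$.

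\begin{lemma}[Completeness]\label{lem:yes}
For every $\mathcal E$, $(1-\gamma)V^*(s_0)\ge1-o(1)$. If some coloring splits every set, a deterministic stationary policy achieves this bound.
\end{lemma}

\begin{proof}
Consider a policy that always returns to $w$ after passing through $(w,w',e)$. A history-dependent policy can always do so. Given a splitting coloring, a stationary policy can do so as well. For each pair $\{w,w'\}$, identify the two colors with the two words. At $(w,w',e)$, choose an element of color $w$. At $(\{w,w'\},i)$, move to the color of $i$.

Under such a policy, the reward sequence is that of the initial word, with additional unit rewards inserted. Inserting unit rewards cannot lower the return. Suppose that the initial word has tolls $\tau_1,\dots,\tau_k$. The probability of passing exactly $j$ of them is at most $e^{-K(\tau_1+\dots+\tau_j)}$. Because the word is $1$-safe, $1-G\le\tau_1+\dots+\tau_j+o(1)$ on this event. Hence $\E e^{K(1-G)}\le(k+1)e^{o(K)}$. Averaging over the finitely many initial words gives $\CE_K(G)\ge1-o(1)$.
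\end{proof}

\begin{lemma}[Soundness]\label{lem:no}
Suppose that every coloring leaves at least a tenth of the sets monochromatic. Then every stationary policy $\pi$ has $(1-\gamma)V_\pi(s_0)\le1-\rho+\epsilon/2+o(1)$.
\end{lemma}

\begin{proof}
For each pair $\{w,w'\}$, color the element $i$ by a word that $\pi$ chooses with probability at least $1/2$ at $(\{w,w'\},i)$. Write $w\to w'$ if at least a twentieth of the sets are colored entirely by $w'$. Every pair has an arrow in at least one direction. If $w\to w'$, the process moves from $w$ to $w'$ in three steps with probability at least $1/(80|\cW|)$, however $\pi$ chooses the element.

A \emph{play} is a finite sequence of moves, each of which follows an arrow or deletes the first letter of the current word. Its \emph{toll} is the sum of $\tau$ over the deleted letters $\lp_\tau$. Its \emph{payoff} $g$ is computed backward. Start with $g=0$ if the play ends at $\varnothing$, and with $g=1$ otherwise. A deletion of $\la_d$ replaces $g$ by $1-d+dg$, a deletion of $\lb_d$ replaces it by $dg$, and other moves leave it unchanged.

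Let $L(w)$ be the infimum of payoff plus toll over plays from $w$. Let $M(w)$ be the same infimum over plays with zero toll. Conditions (A1) and (A3) follow directly from the definitions. If $w\to w'$, then $L(w)\le L(w')$ and $M(w)\le M(w')$, which gives (A2). By Proposition~\ref{prop:words}, some play from a $1$-safe word has payoff $g$ and toll $\tau$ with $g+\tau<1-\rho+\epsilon/2$.

There are finitely many possible arrow relations on $\cW$. Fix one such play for each of them. The process follows the chosen play with probability at least $c_0e^{-K\tau}$, where $c_0>0$ depends only on $\cW$ and $\epsilon$. On this event $G\le g+o(1)$, since the play spends a bounded number of steps outside the deterministic paths and all rewards are at most $1$. Therefore
\[
\CE_K(G)\le g+\tau+K^{-1}\ln(1/c_0)+o(1)\le1-\rho+\epsilon/2+o(1).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
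Choose $\gamma_0$ so that both $o(1)$ terms are at most $\epsilon/2$ for $\gamma>\gamma_0$. Statement 2 follows from the two lemmas and H{\aa}stad's theorem. For statement 1, let $\mathcal E$ consist of all four-element subsets of an $n$-element set. The smallest monochromatic fraction tends to $1/8$ as $n\to\infty$. So for large $n$, both Lemma~\ref{lem:no} and the first part of Lemma~\ref{lem:yes} apply.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:threshold}}

\begin{proof}
The limit follows from Theorem~\ref{thm:upper} with $\delta=0$ and statement 1 of Theorem~\ref{thm:lower}.

Now fix $\lambda$ and $\gamma$. Since $\cT$ is a $\beta$-contraction, a constant number of iterations, each computed to constant accuracy, yields a policy satisfying the hypothesis of Theorem~\ref{thm:upper} with $\delta=(1-\gamma)^3$. This takes polynomial time. The loss is at most $\rho/(1-\gamma)+2+3/\lambda$, which is at most $(\rho+\epsilon)/(1-\gamma)$ for $\gamma$ close to $1$.

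Conversely, apply Theorem~\ref{thm:lower} with $\epsilon/3$. A stationary policy within $(\rho-\epsilon)/(1-\gamma)$ of the best one has normalized value at least $1-\rho+2\epsilon/3$ in the YES case. In the NO case, its normalized value is at most $1-\rho+\epsilon/3$. The value of a given policy can be computed to any constant accuracy in polynomial time, by truncating the return and using backward recursion. Such a policy therefore distinguishes the two cases.
\end{proof}

\end{document}
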